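\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\mx}[1]{\|#1\|_\infty}
\newcommand{\ep}{\epsilon}
\begin{document}

\begin{center}
{\Large\bf Convergence Speed of the Arimoto-Blahut Algorithm\\[2mm]
for Channels with Weak Memory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Arimoto-Blahut algorithm on blocks of a finite-alphabet channel with weak memory. The channel is assumed to lie within a small distance $\ep$ of a memoryless channel that has linearly independent active rows and no type-II index. This covers weak intersymbol interference and an open set of finite-state channels. We prove that the error per letter after $N$ iterations is $O(N^{-c\log(1/\ep)})$, uniformly in the block length, when the algorithm starts from the uniform distribution on the letters used by the memoryless channel. A three-state channel shows that the order of this exponent is optimal, so arbitrarily weak memory can destroy exponential convergence. We also prove that differences of consecutive block capacities converge exponentially to the Shannon capacity. Hence two runs on short blocks compute the capacity of these channels within $\gamma$ in $O(\gamma^{-K/\log(1/\ep)})$ operations, where the classical bounds give $\exp(O(1/\gamma))$. For a memoryless channel of full row rank, our bound on the differences holds if and only if there is no type-II index.
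\end{abstract}

\section{Introduction}
The Arimoto-Blahut algorithm \cite{ari}, \cite{bla} computes the capacity of a discrete memoryless channel $\Phi$ with $m$ inputs. Nakagawa, Takei, Hara and Watabe \cite{nak} related its convergence speed to a classification of the input indices into three types. For ${\rm rank}\,\Phi=m$, they proved exponential convergence in the absence of type-II indices. Through a second order recurrence formula, they traced slow convergence to the presence of such indices.

For a channel with memory, the algorithm is applied to the matrix $W_\ell$ of $\ell$ channel uses, whose capacity we denote by $C_\ell$. Both the number $N$ of iterations and the block length $\ell$ must then grow. The classical bounds on the two errors per letter are $(\log m)/N$ \cite{ari} and $O(1/\ell)$ \cite{gal}. Since $W_\ell$ has exponential size, they lead to $\exp(O(1/\gamma))$ operations for accuracy $\gamma$.

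The eigenvalues of the Jacobian matrix alone give nothing uniform in $\ell$. If its type-I block has eigenvalues $1-\beta_i$ for $\Phi$, then it has eigenvalues $1-\beta_{i_1}\cdots\beta_{i_\ell}$ for $\Phi^{\otimes\ell}$, and for a noisy channel the largest of these tends to 1. Without memory, a product initial distribution does not excite the slow modes, much as in Example 5 of \cite{nak}. Memory can excite them.

In this paper we determine what happens when the memory is weak. Assume that $\Phi$ has independent type-I rows and no type-II index, and that the channel is $\ep$-close to $\Phi$ in the sense of Section 3, with $\ep$ sufficiently small. Our results are as follows.
\begin{itemize}
\item Started from the uniform distribution on words of type-I letters, the algorithm has error per letter $O(N^{-c\log(1/\ep)})$, uniformly in $\ell$ (Theorem \ref{th:power}). For binary inputs this is the usual uniform start.
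\item On an explicit three-state channel, the error per letter on long blocks is at least a constant times $N^{-K\log(1/\ep)}$ (Theorem \ref{th:lower}). Thus there is a third kind of convergence besides the two in \cite{nak}, a power law whose exponent depends on the strength of the memory.
\item The optimal block input uses exactly the words of type-I letters, and $C_\ell-C_{\ell-1}$ is within $(K\ep)^\ell$ of the Shannon capacity (Theorem \ref{th:static}). The capacity is therefore computable in a number of operations polynomial in $1/\gamma$, with an exponent that tends to 0 with $\ep$ (Theorem \ref{th:cost}).
\end{itemize}
If instead ${\rm rank}\,\Phi=m$ and a type-II index exists, then the bound $(K\ep)^\ell$ is false (Theorem \ref{th:typeII}).

The power law has a simple explanation. A cluster of $k$ consecutive letters is excited with amplitude about $\ep^k$, and it relaxes in a time exponential in $k$. The difficulty is to keep the bound on the amplitudes. Routine cluster estimates lose a factor $K^k$ at each use, and we need them once for every block length and once for every iteration. We remove this loss by measuring clusters in $L^2$ norms attached to the current input and output distributions.

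\section{Related works}
The convergence speed for memoryless channels is studied in \cite{ari}, \cite{mat}, \cite{yu}, \cite{nak}, \cite{nak2}. For finite-state channels, the algorithms of \cite{von}, \cite{han}, \cite{wu} optimize over Markov inputs of a fixed order. The closest complexity result is that of Wu, Han, Anantharam and Marcus \cite{wu}, who compute this Markov capacity to polynomial accuracy in polynomial time under a strong concavity assumption. For intersymbol interference channels, Markov capacities tend to the Shannon capacity as the order grows \cite{cs}. Computable bounds are given in \cite{gal}, \cite{hul}, and high-noise expansions in \cite{pfi}. Without a mixing assumption the capacity is uncomputable \cite{elk}. We know of no earlier polynomial bound on the cost of computing the Shannon capacity on an open set of finite-state channels.

For square channel matrices one can solve the Kuhn-Tucker equations by inversion and then check positivity \cite{mur}. This idea is used for sources and channels with memory in \cite{gray}, \cite{paw}. Our matrices need not be square, so no such formula is available. Among our tools, Lemma \ref{lem:ratio} is a matrix version of Dobrushin's induction \cite{dob}, and the recursion in Lemma \ref{lem:lossless} is in the spirit of the lace expansion \cite{bry}. The time-dependent weight in Section 7 is the shrinking radius of Cauchy-Kovalevskaya arguments \cite{nir}. Complex parameters were used for entropy rates in \cite{hm}.

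\section{Channel matrices and channel capacity}
\subsection{Type of index}
Let $\Phi$ be an $m\times n$ channel matrix with rows $P^i$, no zero column, and capacity $C_\Phi>0$. Logarithms are natural.

\medskip
\noindent{\bf Theorem A} (Kuhn-Tucker condition \cite{gal}) An input distribution $\lambda^\ast$ achieves the capacity if and only if $D(P^i\|\lambda^\ast\Phi)$ takes its maximum over $i$ at every $i$ with $\lambda_i^\ast>0$. This maximum is then the capacity. The output $Q^\ast=\lambda^\ast\Phi$ is unique and positive.
\medskip

Call a row {\it active} if $D(P^i\|Q^\ast)=C_\Phi$. If the active rows are linearly independent, then $\lambda^\ast$ is unique. Following \cite{nak}, an index is of {\it type I} if $\lambda_i^\ast>0$, of {\it type II} if it is active and $\lambda_i^\ast=0$, and of {\it type III} otherwise. We call $\Phi$ {\it nondegenerate} if its active rows are independent and it has no type-II index. Every binary-input channel with $C_\Phi>0$ is nondegenerate. A {\it type-I word} is an input word all of whose letters are of type I.

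\subsection{Channels with weak memory}
A channel with memory is a sequence $W=(W_\ell)_{\ell\ge1}$ of stochastic matrices indexed by input and output words of length $\ell$. Put
\[
C_\ell=\max_\lambda I(\lambda,W_\ell),\qquad C=\lim_{\ell\to\infty}\frac{C_\ell}{\ell},\qquad
h_\ell(x)=\sum_yW_\ell(x,y)\log W_\ell(x,y).
\]
Measures multiply matrices from the left, and functions multiply them from the right. Products, quotients, $\exp$ and $\log$ of vectors are entrywise. We write $\mx{\cdot}$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. The subscript $\ell$ is often omitted.

A {\it family} $f=(f_\ell)$ assigns to each length a vector or matrix indexed by words of that length. For an interval $J\subset[1,\ell]$, let $f_J$ be $f_{|J|}$ evaluated on the letters in $J$. The {\it bond} $b\in B=\{1,\ldots,\ell-1\}$ joins the sites $b$ and $b+1$. Cutting the bonds of $S\subset B$ splits $[1,\ell]$ into blocks. Let $f^S$ be the tensor product of the $f_J$ over these blocks and, for a family of vectors, let $f^{[S]}$ be their sum. The multiplicative and additive {\it clusters} of $f$ are
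\[
f^\circ_\ell=\sum_{S\subset B}(-1)^{|S|}f^S,\qquad
\nabla f_\ell=\sum_{S\subset B}(-1)^{|S|}f^{[S]}.
\]
By M\"obius inversion,
\begin{equation}\label{eq:mobius}
f^S=\sum_{T\supset S}(f^\circ)^T,\qquad
f^{[S]}=\sum_{J\text{ inside a block of }S}(\nabla f)_J .
\end{equation}
In particular $\nabla f_\ell=f_{[1,\ell]}-f_{[1,\ell-1]}-f_{[2,\ell]}+f_{[2,\ell-1]}$ for $\ell\ge2$, where $f_\emptyset=0$.

We say that $W$ is {\it $\ep$-close} to $\Phi$ if
\begin{equation}\label{eq:close}
\mx{W_1-\Phi}\le\ep,\qquad \mx{W^\circ_\ell}\le\ep^{\ell-1},\qquad
\mx{\nabla h_\ell}\le\ep^{\ell-1}\qquad(\ell\ge2).
\end{equation}
For a memoryless channel, $W^\circ_\ell$ and $\nabla h_\ell$ vanish for $\ell\ge2$.

A finite-state channel is given by matrices $\Gamma(x,y)=(P(y,s'|x,s))_{s,s'}$ and an initial distribution $\pi$. Its block matrices are $W_\ell(x,y)=\pi\Gamma(x_1,y_1)\cdots\Gamma(x_\ell,y_\ell)\bm1$.

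\begin{lemma}\label{lem:examples}
Fix $d\ge1$ and $\ep>0$. For sufficiently small $\tau$, the following channels are $\ep$-close to $\Phi$, and $C$ is their Shannon capacity.
\begin{itemize}
\item[\rm(a)] Intersymbol interference channels $W_\ell(x,y)=\prod_jP(y_j|x_{j-d},\ldots,x_j)$, with fixed initial letters, such that $|P(y|x_{j-d},\ldots,x_j)-\Phi(x_j,y)|\le\tau$.
\item[\rm(b)] If $\Phi$ has positive entries, finite-state channels whose entries are within $\tau$ of those of a fixed finite-state channel $\Gamma_0$, where $\Gamma_0(x,y)\bm1=\Phi(x,y)\bm1$ and every product of $d$ matrices $\Gamma_0(x,y)$ has equal rows.
\end{itemize}
\end{lemma}
\pf See Appendix A.\eop

Below, $c$ and $K$ denote small and large positive constants that depend only on $\Phi$ and may change from line to line. Except in Theorem \ref{th:typeII}, $\Phi$ is nondegenerate and $W$ is $\ep$-close to $\Phi$ with $0<\ep\le c$.

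\section{Arimoto-Blahut algorithm}
On $W_\ell$, the algorithm is
\[
\lambda^{N+1}(x)=e^{-c_N}\lambda^N(x)\exp D(W(x,\cdot)\|\lambda^NW),
\]
where $e^{c_N}$ is the normalizing sum.

\medskip
\noindent{\bf Theorem B} (Arimoto \cite{ari}) Let $\lambda^\ast$ be an optimal input supported in the support of $\lambda^0$, and put $D_N=D(\lambda^\ast\|\lambda^N)$. Then $I(\lambda^N,W)\le c_N\le I(\lambda^{N+1},W)$ and $C_\ell-c_N\le D_N-D_{N+1}$.
\medskip

For a uniform start we also use the unnormalized form
\begin{equation}\label{eq:AB}
\xi^0=1,\qquad \xi^{N+1}=\xi^N\exp\bigl(h-W\log(\xi^NW)\bigr),
\end{equation}
for which $\xi^{N+1}=e^{c_N}\lambda^{N+1}$. Finally, recall that for every positive output distribution $Q$,
\begin{equation}\label{eq:identity}
I(\lambda,W)=\sum_x\lambda(x)D(W(x,\cdot)\|Q)-D(\lambda W\|Q).
\end{equation}

\section{Cluster estimates}
In this section $W_\ell$ is restricted to type-I words, unless all input words are mentioned. A statement at length $\ell$ involves only lengths up to $\ell$, so the lemmas also apply to finite families.

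\subsection{Estimates in the maximum norm}
For $t\in\mathbb C^B$, let $t^J$ be the product of the $t_b$ over the bonds inside $J$. Define
\[
f(t)=\sum_{T\subset B}\Bigl(\prod_{b\notin T}t_b\Bigr)(f^\circ)^T,\qquad
f[t]=\sum_Jt^J(\nabla f)_J.
\]
Let $t_S$ be the point that equals 0 on $S$ and 1 elsewhere. Then $f(t_S)=f^S$ and $f[t_S]=f^{[S]}$. Fix $t_b=1$ for $b\notin T$. If $G$ is holomorphic for $|t_b|\le r$, $b\in T$, with $r\ge2$, then Cauchy's formula in each variable gives, in any norm,
\begin{equation}\label{eq:cauchy}
\Bigl\|\sum_{S\subset T}(-1)^{|S|}G(t_S)\Bigr\|\le(2/r)^{|T|}\sup\|G\|.
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $A_J$, $J\subset[1,\ell]$, be square matrices that commute for disjoint intervals. Assume $A_J={\rm Id}$ for $|J|=1$, and $\|A_J\|\le\eta^{|J|-1}$ in an operator norm. Put $A(t)=\sum_T\prod_Jt^JA_J$, the product being over the blocks of $T$. If all $|t_b|\le1/(20\eta)$, then $A(t)$ is invertible, and
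\[
\|A(t')^{-1}A(t)-{\rm Id}\|\le1/2
\]
whenever $t'$ is obtained from $t$ by setting one coordinate to zero.
\end{lemma}
\pf We use induction on the number of nonzero coordinates, starting from $A(0)={\rm Id}$. Let $b$ be the coordinate set to zero. For $J$ containing the bond $b$, let $t^{(J)}$ be $t$ with all bonds touching $J$ set to zero. Then $A(t)-A(t')=\sum_Jt^JA(t^{(J)})A_J$. The point $t^{(J)}$ arises from $t'$ by setting at most $|J|$ coordinates to zero, so the induction hypothesis gives $\|A(t')^{-1}A(t^{(J)})\|\le2^{|J|}$. The required norm is at most $\sum_{k\ge2}(k-1)2^k20^{1-k}<1/2$.\eop

A positive family $\xi$ is {\it $\eta$-regular} if $\mx{\log\xi_1}\le K$ and $\mx{\nabla(\log\xi)_\ell}\le\eta^{\ell-1}$ for $\ell\ge2$. In every application the bound on $\log\xi_1$ depends only on $\Phi$.

\begin{lemma}\label{lem:lossy}
Let $\ep\le\eta\le c$. The cluster bounds below refer to $\ell\ge2$.
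\begin{itemize}
\item[\rm(a)] If $\xi$ is $\eta$-regular, then $\mx{\xi^\circ_\ell}\le(K\eta)^{\ell-1}$. Conversely, a real family with $1/K\le\xi_1\le K$ and $\mx{\xi_\ell^\circ}\le\eta^{\ell-1}$ is positive and $K\eta$-regular.
\item[\rm(b)] If $\xi$ is $\eta$-regular on type-I words, then $\xi W$ is $K\eta$-regular.
\item[\rm(c)] If $Z$ is $\eta$-regular on output words, then $\mx{\nabla(W\log Z)_\ell}\le(K\eta)^{\ell-1}$ on all input words.
\end{itemize}
\end{lemma}
\pf Apply (\ref{eq:cauchy}), with $T=B$ and $r=c/\eta$, to
\[
\exp((\log\xi)[t]),\qquad\log\xi(t),\qquad\xi(t)W(t),\qquad W(t)(\log Z)[t].
\]
Each is bounded by $K^\ell$. For the second function, apply Lemma \ref{lem:ratio} to the scalars $\xi^\circ_J(x)/\prod_{j\in J}\xi_1(x_j)$. It writes $\xi(t)/\xi(0)$ as a product of $\ell-1$ factors within $1/2$ of 1. This gives a holomorphic logarithm, and positivity for real $t$. In (b), finish with the converse in (a); here $\xi_1W_1\ge c$ because $Q^\ast>0$. In (c), use $W^S(\log Z)^{[S]}=(W\log Z)^{[S]}$.\eop

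\subsection{Local norms}
A system of norms on complex functions of words, one for each length, is {\it local} with constant $M\ge1$ if
\begin{itemize}
\item[(N1)] $\|af\|\le M^{|J|}\mx a\|f\|$ whenever $a$ depends only on the letters in $J$;
\item[(N2)] $\|1\|=1$ and $M^{-1}\|f\|\|g\|\le\|f\otimes g\|\le M\|f\|\|g\|$;
\item[(N3)] $\mx f\le M^\ell\|f\|$ at length $\ell$.
\end{itemize}
Suppose that $f$ lives on $[1,k]$ and $g$ on $[i,\ell]$, with overlap $o=k-i+1\ge1$. Then
\begin{equation}\label{eq:overlap}
\|fg\|\le K^o\|f\|\|g\|,
\end{equation}
where $K$ depends on $M$ and the alphabet. To see this, write $fg=\sum_zf(\cdot,z)\otimes1_z\otimes g(z,\cdot)$, with $z$ ranging over words on the overlap. Now use (N2), the bound $\|1_z\|\ge M^{-o}$, and $\|f(\cdot,z)\|\|1_z\|\le M^{o+1}\|f\|$ together with its analogue for $g$.

We write $L^2(\xi)$ for the $L^2$ norms with respect to the measures $\xi_\ell$ normalized to mass one. For an input family $\xi$, the conditional expectation given the output is
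\[
E_\xi f=\frac{(\xi f)W}{\xi W}.
\]

\begin{lemma}\label{lem:norms}
Let $\xi$ and $Z$ be $c$-regular families on type-I words and on output words.
\begin{itemize}
\item[\rm(a)] The systems $L^2(\xi)$, $L^2(Z)$ and $\|f\|_{\rm out}=\|E_\xi f\|_{L^2(\xi W)}$ are local, with a constant $M$ that depends only on $\Phi$.
\item[\rm(b)] For $|t_b|\le c/\ep$ there are holomorphic invertible matrices $R(t)$ with $W(t)=WR(t)$ and $R(t_\emptyset)={\rm Id}$. If $t_b=1$ outside $T$, then $R(t)$ and its inverse have norm at most $3^{|T|}$ on $L^2(Z)$. The same bound holds for their action on measures $p$, normed by $\|p/Z\|_{L^2(Z)}$.
\item[\rm(c)] On the same domain $W(t)$ has a holomorphic right inverse $W^+(t)$ with $\mx{W^+(t)}\le K^\ell$. With $W^+=W^+(t_\emptyset)$, it satisfies $W^+(t_S)=(W^+)^S$.
\end{itemize}
\end{lemma}
\pf See Appendix B.\eop

By (b) and (\ref{eq:cauchy}),
\begin{equation}\label{eq:Rdiff}
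\Bigl\|\sum_{S\subset T}(-1)^{|S|}R(t_S)^{\pm1}\Bigr\|\le(K\ep)^{|T|}.
\end{equation}

\subsection{Estimates without loss in the decay rate}
Lemma \ref{lem:lossy} replaces $\eta$ by $K\eta$, so it can be used only a bounded number of times. The next estimates preserve the rate.

Let $\rho\le c$ and $\ep/\rho\le c$. Restrict all families to lengths below an arbitrary finite bound; no constant will depend on this bound or on $\rho$. Put
\[
w_\ell=\ell^2\rho^{1-\ell}.
\]
For a nonnegative sequence $a$, let $[a]$ be either $\sup_\ell w_\ell a_\ell$ or $(\sum_\ell w_\ell^2a_\ell^2)^{1/2}$. This subsection holds for both choices. For a family $f$ and a given system of norms, $[f]$ refers to the sequence $\|f_\ell\|$. A prime, as in $[f]'$, means that the length $\ell=1$ is omitted.

For $o\ge0$, put $(a*_ob)_\ell=\sum_{k+j=\ell+o}a_kb_j$. In this sum $w_\ell\le2\rho^{o-1}(k^{-2}+j^{-2})w_kw_j$, so Young's inequality gives
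\begin{equation}\label{eq:conv}
[a*_ob]\le7\rho^{o-1}[a][b].
\end{equation}

\begin{lemma}\label{lem:lossless}
Let $u$ be a real family, and put $\delta=\nabla u$ and $\kappa=e^{-u}(e^u)^\circ$, so that $\kappa_1=1$. Assume $\mx{\delta_\ell}\le\eta^{\ell-1}$ for $\ell\ge2$, with $\eta\le c$. Then, in each system of Lemma $\ref{lem:norms}${\rm(a)},
\[
[\kappa-\delta]'\le K(\eta+[\kappa]')[\delta]'.
\]
\end{lemma}
\pf Group the terms of (\ref{eq:mobius}) for $e^u$ according to the first block. This gives
\[
1=\sum_{k\le\ell}\kappa_{[1,k]}e^{-U_{k,\ell}},\qquad U_{k,\ell}=\sum_{i\le k<j\le\ell}\delta_{[i,j]}.
\]
Subtracting the same identity for $\ell-1$, we obtain
\[
\kappa_\ell=\sum_{k<\ell}\kappa_{[1,k]}V_kH_k,\qquad
V_k=\sum_{i\le k}\delta_{[i,\ell]},\qquad
H_k=e^{-U_{k,\ell-1}}\int_0^1e^{-sV_k}ds.
\]
By (N1), multiplication by $U_{k,\ell-1}$ or by $V_k$ has norm at most $\sum_{j\ge2}jM^j\eta^{j-1}\le K\eta$. Hence multiplication by $H_k-1$ has norm at most $K\eta$. The term $k=1$ equals $\delta_\ell H_1$. Applying (\ref{eq:overlap}) to the other terms gives
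\[
\|\kappa_\ell-\delta_\ell\|\le K\eta\|\delta_\ell\|+\sum_{o\ge1}K^o\sum_{\substack{k+j=\ell+o\\k,j\ge2}}\|\kappa_k\|\|\delta_j\|.
\]
Now use (\ref{eq:conv}) and sum the geometric series in $o$.\eop

\begin{lemma}\label{lem:D}
For a family $g$ on output words with $\chi=\nabla g$, we have $\nabla(Wg)=W(\chi+{\cal D}\chi)$, where $({\cal D}\chi)_\ell$ depends only on $\chi_1,\ldots,\chi_{\ell-1}$. In $L^2(Z)$, for any $c$-regular $Z$,
\[
[{\cal D}\chi]\le K(\ep/\rho)[\chi].
\]
\end{lemma}
\pf Let $T(J)$ be the set of the $\ell-|J|$ bonds not inside $J$. By (\ref{eq:mobius}),
\[
\nabla(Wg)_\ell=\sum_S(-1)^{|S|}W^Sg^{[S]}=W\sum_J\sum_{S\subset T(J)}(-1)^{|S|}R(t_S)\chi_J .
\]
The interval $J=[1,\ell]$ contributes $\chi_\ell$, and the others define $({\cal D}\chi)_\ell$. By (\ref{eq:Rdiff}) and (N2), its norm is at most $\sum_{j\ge1}(j+1)(K\ep)^j\|\chi_{\ell-j}\|$. Apply (\ref{eq:conv}) with $o=0$.\eop

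\section{On the exponential convergence in the block length}
\subsection{The capacity-achieving input}
\begin{theorem}\label{th:static}
Let $\Phi$ be nondegenerate. There are $\ep_0,K>0$ such that the following hold for every channel that is $\ep$-close to $\Phi$ with $\ep\le\ep_0$.
\begin{itemize}
\item[\rm(a)] Each $W_\ell$ has a unique capacity-achieving input $\lambda_\ell^\ast$. Its support is the set of type-I words, and all other words are type-III indices of $W_\ell$. On the support,
\[
\log\lambda^\ast_\ell=-C_\ell+\sum_{J\subset[1,\ell]}\psi_J,\qquad\mx{\psi_k}\le(K\ep)^{k-1}\quad(k\ge2),
\]
with functions $\psi_k$ that do not depend on $\ell$.
\item[\rm(b)] The limit $C$ exists, and $|C-(C_\ell-C_{\ell-1})|\le(K\ep)^\ell$ for $\ell\ge2$.
\item[\rm(c)] For every $k\ge1$, some stationary Markov input of order $k$ has information rate at least $C-(K\ep)^{k+1}$.
\end{itemize}
\end{theorem}
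\pf We construct positive measures $Z_\ell$ such that, on type-I words,
\begin{equation}\label{eq:fixed}
Z_\ell\text{ is in the row space of }W_\ell,\qquad W_\ell\log Z_\ell=h_\ell .
\end{equation}
For $\Phi$ itself, $Z_1=\zeta_1\Phi$ with $\zeta_1=e^{C_\Phi}\lambda^\ast$ is a solution. The derivative of the second equation in $\zeta_1$ is the Gram matrix $(\sum_jP^i_jP^{i'}_j/Z_1(j))$ of the type-I rows, which is positive definite. The implicit function theorem, with $(W_1,h_1)$ as parameters, gives a nearby solution $Z_1=\zeta_1W_1$ with $\zeta_1\ge c$. By continuity, $W_1\log Z_1-h_1\ge c$ on type-III letters.

Use the supremum version of $[\cdot]$. We will choose a small constant $a\le1/M$, then a small constant value of $\ep/\rho$, and finally $\ep_0$. With $\phi=\nabla\log Z$, the induction hypothesis is that (\ref{eq:fixed}) holds below length $\ell$ and that
\begin{equation}\label{eq:ind}
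w_k\|\phi_k\|_{L^2(Z)}\le a,\qquad\mx{\phi_k}\le(M\rho)^{k-1}\qquad(2\le k<\ell).
\end{equation}
Define a trial measure $\hat Z=\exp\sum_{J\ne[1,\ell]}\phi_J$. In Steps 1 and 2, norms and clusters refer to the regular family $Z_1,\ldots,Z_{\ell-1},\hat Z$. We seek $Z_\ell=\hat Ze^\varphi$.

Let $P$ be the orthogonal projection of $L^2(\hat Z)$ onto $\ker W_\ell$. A measure $p$ is in the row space exactly when $P(p/\hat Z)=0$.

\medskip
\noindent{\bf Step 1: $\hat Z$ is nearly in the row space.}
Put $\kappa=Z^\circ/Z$. For small $a$ and $\rho$, Lemma \ref{lem:lossless} gives $[\kappa]'\le2a$. Since the additive cluster of the trial family at length $\ell$ is zero, it also gives $w_\ell\|\kappa_\ell\|\le K(\rho+a)a$.

For $S\ne\emptyset$, the measure $Z^S$ is in the row space of $W^S=WR(t_S)$. Hence $\hat Z$ differs by an element of the row space of $W$ from
\[
\sum_S(-1)^{|S|}Z^SR(t_S)^{-1}=\sum_T(Z^\circ)^T\sum_{S\subset T}(-1)^{|S|}R(t_S)^{-1}.
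\]
Here $(Z^\circ)^T=Z^T\kappa^T$, and $Z^T/\hat Z\le e^{|T|}$ by regularity. By (\ref{eq:Rdiff}) and (N2),
\[
\|P1\|\le\|\kappa_\ell\|+\sum_{T\ne\emptyset}(K\ep)^{|T|}\prod_{\text{blocks }J\text{ of }T}\|\kappa_{|J|}\|.
\]
The terms with $|T|=j$ form a convolution of $j+1$ sequences, and $[\kappa]\le1$. Thus (\ref{eq:conv}) gives
\begin{equation}\label{eq:res1}
w_\ell\|P1\|\le K(\rho+a)a+K\ep/\rho .
\end{equation}

\noindent{\bf Step 2: Correction of $\hat Z$.}
The function $W\log Z-h$ vanishes below length $\ell$, so it vanishes at length $\ell$ exactly when its additive cluster does. By Lemma \ref{lem:D}, this condition is
\[
W(\varphi+f)=0,\qquad f=({\cal D}\phi)_\ell-W^+\nabla h_\ell .
\]
Lemmas \ref{lem:norms}(c) and \ref{lem:D} and (\ref{eq:close}) give $w_\ell\|f\|\le K\ep/\rho$. Now (\ref{eq:fixed}) says that $Pe^\varphi=0$ and $({\rm Id}-P)(\varphi+f)=0$. Both equations hold at a fixed point of
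\[
\varphi\longmapsto-({\rm Id}-P)f-P1-P(e^\varphi-1-\varphi).
\]
By (\ref{eq:res1}), we can choose $a$, $\ep/\rho$ and $\ep_0$, independently of $\ell$, so that $w_\ell(\|f\|+\|P1\|)\le a/4$ and $M\rho\le1/4$. On the real ball $w_\ell\|\varphi\|\le a/2$, (N3) gives $\mx\varphi\le(M\rho)^{\ell-1}\le1/4$. Hence $\|e^\varphi-1-\varphi\|\le\|\varphi\|/4$, and the map sends the ball into itself. Brouwer's theorem gives a fixed point, which we take as $\phi_\ell$. Passing from $\hat Z$ to $Z_\ell$ changes the $L^2$ norm by a factor less than 2, so (\ref{eq:ind}) holds at length $\ell$. As $\rho$ is a constant multiple of $\ep$, the family $Z$ is $K\ep$-regular.

\medskip
\noindent{\bf Step 3: The Kuhn-Tucker condition.}
Put $\zeta=ZW^+$, so that $Z=\zeta W$. The function $\exp((\log Z)[t])W^+(t)$ equals $\zeta^S$ at $t_S$, and is bounded by $K^\ell$ for $|t_b|\le c/\ep$. By (\ref{eq:cauchy}) and Lemma \ref{lem:lossy}(a), $\zeta$ is positive and $K\ep$-regular.

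On all input words put $s=W\log Z-h$. Lemma \ref{lem:lossy}(c) gives $\mx{\nabla s_k}\le(K\ep)^{k-1}$ for $k\ge2$, and $\nabla s$ vanishes on type-I words. If a word $x$ has $j\ge1$ type-III letters, then
\[
s_\ell(x)\ge j\Bigl(c-\sum_{k\ge2}k(K\ep)^{k-1}\Bigr)\ge c/2 .
\]
With $Q_\ell=Z_\ell/(Z_\ell\bm1)$, we have $D(W(x,\cdot)\|Q_\ell)=\log(Z_\ell\bm1)-s_\ell(x)$. Theorem A gives $e^{C_\ell}=Z_\ell\bm1$ and $\lambda^\ast_\ell=e^{-C_\ell}\zeta_\ell$. The rows of the type-I words are independent by Lemma \ref{lem:norms}(c), so the optimal input is unique. This proves (a), with $\psi=\nabla\log\zeta$.

Summing over output words shows that the scalar family $e^{C_\ell}$ has multiplicative clusters at most $(K\ep)^{\ell-1}$. Lemma \ref{lem:lossy}(a) gives $|\nabla C_k|\le(K\ep)^{k-1}$ for $k\ge2$. Since $C_\ell-C_{\ell-1}=\sum_{k\le\ell}\nabla C_k$, part (b) follows.

By (\ref{eq:identity}), every input satisfies
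\begin{equation}\label{eq:gap}
C_\ell-I(\lambda,W_\ell)=\sum_x\lambda(x)s_\ell(x)+D(\lambda W\|Q_\ell).
\end{equation}
If $\lambda$ is supported on type-I words, the right side is at most $\mx{\log(\lambda/\lambda_\ell^\ast)}$. For $\lambda\propto\exp\sum_{|J|\le k+1}\psi_J$, this is at most $\ell(K\ep)^{k+1}$. Apply the Perron-Frobenius theorem to the transfer matrix of this distribution. It shows that $\lambda$ agrees, within a factor independent of $\ell$, with the marginal of a stationary Markov chain of order $k$. This proves (c).\eop

\subsection{Computation of the capacity}
\begin{theorem}\label{th:cost}
Under the assumptions of Theorem $\ref{th:static}$, start the algorithm on $W_\ell$ from the uniform distribution on all words, or on type-I words. Then
\begin{equation}\label{eq:block}
C_\ell-I(\lambda^{N+1},W_\ell)\le D(\lambda_\ell^\ast\|\lambda^N)\le\ell(\log m)\exp(-N/K^\ell).
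\end{equation}
Runs at two consecutive block lengths compute $C$ within $\gamma\in(0,1/2)$ using $O(\gamma^{-K/\log(1/\ep)})$ arithmetic operations and evaluations of $\exp$ and $\log$, given the two matrices. The implied constant may depend on $\Phi$ and $\ep$.
\end{theorem}
\pf See Appendix C.\eop

For a fixed finite-state channel, the two matrices can be computed within the same bound.

\subsection{Necessity of the condition on type-II indices}
\begin{theorem}\label{th:typeII}
Assume that ${\rm rank}\,\Phi=m$ and that a type-II index exists. Put $q=\min_jQ_j^\ast$. For every $\ep>0$ there is $\sigma>0$ with the following property. For each $k\ge2$, some intersymbol interference channel with $d=1$ is $\ep$-close to $\Phi$ and satisfies
\[
C-(C_k-C_{k-1})\ge\frac{\sigma^2q^{2k+1}}{8k+4}.
\]
Thus Theorem $\ref{th:static}${\rm(b)} fails for $\Phi$, whatever $\ep_0$ and $K$ are.
\end{theorem}
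\pf Let $i_0$ be of type II, and put $C'=C_\Phi-\sigma/k$. For $i\ne i_0$, replace $P^i$ by $Q^\ast+t_i(P^i-Q^\ast)$. Choose $t_i\in(0,1]$ so that the divergence of this row from $Q^\ast$ is $\min\{D(P^i\|Q^\ast),C'\}$. For the letter $i_0$, use $P^{i_0}$ if the previous letter is $i_0$. Otherwise, including at the first site, shrink that row in the same way to divergence $C_\Phi-\sigma$. By convexity, every shrinking factor is at least $1-\sigma/C_\Phi$. Lemma \ref{lem:examples} therefore gives $\ep$-closeness for a small $\sigma$ independent of $k$.

Weights proportional to $\lambda_i^\ast/t_i$ on the type-I letters still produce $Q^\ast$. Let $\lambda$ be the corresponding product input. A maximal run of $j$ letters $i_0$ contributes $jC'+(j/k-1)\sigma$ to the divergence from $(Q^\ast)^{\otimes\ell}$. Hence Theorem A gives $C_\ell=\ell C'$ for $\ell\le k$.

Now let $\ell=2k+1$, and let $x$ consist of $2k$ letters $i_0$ followed by a type-I letter. Its divergence is $\ell C'+\sigma$. Mix $x$ into $\lambda$ with weight $p$. By (\ref{eq:identity}) and the bound of divergence by $\chi^2$-divergence, the mutual information is at least $\ell C'+p\sigma-p^2q^{-\ell}$. Take $p=\sigma q^\ell/2$. Every word used ends in a type-I letter, so independent blocks do not interfere. Thus $C\ge C'+\sigma^2q^\ell/(4\ell)$.\eop

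\section{On the power-law convergence}
The rate in (\ref{eq:block}) deteriorates exponentially with $\ell$. Our main theorem gives a rate that does not depend on $\ell$.

\begin{theorem}\label{th:power}
Let $\Phi$ be nondegenerate. There are $\ep_0,c>0$ such that the following holds for every channel that is $\ep$-close to $\Phi$ with $0<\ep\le\ep_0$. Start the algorithm on $W_\ell$ from the uniform distribution on type-I words. Then, for all $\ell,N\ge1$,
\[
\frac{C_\ell-I(\lambda^N,W_\ell)}{\ell}\le\frac1\ell\max_{x\ \text{\rm type-I}}\Bigl|\log\frac{\lambda^N(x)}{\lambda^\ast_\ell(x)}\Bigr|\le K_\ep N^{-c\log(1/\ep)},
\]
where $K_\ep$ depends only on $\Phi$ and $\ep$.
\end{theorem}

Here $C_\ell$ is the capacity over all input words; Theorem \ref{th:static} shows that deleting the type-III letters costs nothing. The first inequality follows from (\ref{eq:gap}). We prove the second in three steps.
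\begin{description}
\item[Step 1:] One iteration does not increase a weighted $L^2$ norm of the error clusters.
\item[Step 2:] The changes of this norm from one iteration to the next are summable.
\item[Step 3:] Short clusters have converged by time $N$, and long clusters remain small.
\end{description}

We work on type-I words and use the square-sum version of $[\cdot]$. Let $\zeta$ and $Z$ be the families constructed for Theorem \ref{th:static}. Run (\ref{eq:AB}) at all lengths simultaneously, and put $u^N=\log(\xi^N/\zeta)$ and $\delta^N=\nabla u^N$. By (\ref{eq:fixed}), one iteration is
\begin{equation}\label{eq:step}
u\longmapsto u-Wg,\qquad g=\log\frac{\xi W}{Z},\qquad\xi=\zeta e^u .
\end{equation}

\subsection{Step 1}
Let $M$ be the constant of Lemma \ref{lem:norms} for families with $\mx{u_1}\le1$.

\begin{lemma}\label{lem:step}
There is $a\in(0,1/M]$, depending only on $\Phi$, with the following property. Let $\rho\le c$ and $\ep/\rho\le c$. Suppose that $\delta=\nabla u$ satisfies $\mx{\delta_\ell}\le(M\rho)^{\ell-1}$ for $\ell\ge1$, and $[\delta]\le a$ in $L^2(\xi)$. Then $\tilde\delta=\nabla(u-Wg)$ satisfies $[\tilde\delta]\le[\delta]$ in $L^2(\xi)$.
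\end{lemma}
\pf The families $\xi$ and $\xi W$ are $K\rho$-regular. Write $E=E_\xi$ and measure output functions in $L^2(\xi W)$. Put $Y=[E\delta]\le a$ and $\chi=\nabla g$. We first show that
\begin{equation}\label{eq:key}
[\chi-E\delta]\le K(\rho+a+\ep/\rho)Y,
\end{equation}
with $K$ independent of $a$. Let $\kappa=e^{-u}(e^u)^\circ$ and $\nu=e^{-g}(e^g)^\circ$. We compare $E\delta$, $E\kappa$, $\nu$ and $\chi$ in turn.

For small $a$ and $\rho$, Lemma \ref{lem:lossless} in the norms $\|\cdot\|_{\rm out}$ gives
\begin{equation}\label{eq:k1}
[E\kappa]'\le2Y,\qquad[E\kappa-E\delta]'\le K(\rho+a)Y.
\end{equation}

Next, $(e^g)^S=(\zeta^S(e^u)^S)W^S/Z^S$. Expanding $(e^u)^S$ by (\ref{eq:mobius}) gives
\[
\nu_\ell=\sum_T\sum_{S\subset T}(-1)^{|S|}G_T(t_S),
\]
where $t_b=1$ outside $T$ and
\[
G_T(t)=e^{\log Z-(\log Z)[t]}\,\frac{(\xi e^{U(t)}\kappa^T)WR(t)}{\xi W},\qquad
U(t)=(\log\zeta)[t]-\log\zeta+u^{[T]}-u.
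\]
The term $T=\emptyset$ is $E\kappa_\ell$. For the other terms, let $|t_b|\le c/\ep$ on $T$. Both exponents are sums over intervals that contain a bond of $T$. Since $\zeta$ and $Z$ are $K\ep$-regular, the first exponent has modulus at most $|T|$. By (N1) and the assumption on $\delta$, multiplication by $U(t)$ has norm at most $|T|$ for $\|\cdot\|_{\rm out}$. Lemma \ref{lem:norms}(b), (N2) and (\ref{eq:cauchy}) now bound the contribution of $T$ by
\[
(K\ep)^{|T|}\prod_{\text{blocks }J\text{ of }T}\|E\kappa_{|J|}\|.
\]
If $T\ne B$, some block has length at least two. By (\ref{eq:conv}) and (\ref{eq:k1}), the terms with $\emptyset\ne T\ne B$ have total weighted norm at most
\[
\sum_{j\ge1}(j+1)(K\ep/\rho)^j[E\kappa]^j[E\kappa]'\le K(\ep/\rho)Y.
\]
For $T=B$ and $\ell\ge2$, the contribution is
\[
e^{-g}\sum_S(-1)^{|S|}\frac{(\zeta^SF)W^S}{Z^S},\qquad F(x)=\prod_je^{\delta_1(x_j)}.
\]
We may replace $F$ by $F-1$, because $\zeta^SW^S=Z^S$. By (N3), $\mx{F-1}\le K^\ell\mx{\delta_1}\le K^\ell MY$. Thus (\ref{eq:cauchy}) in the maximum norm bounds this contribution by $(K\ep)^{\ell-1}Y$. Altogether,
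\begin{equation}\label{eq:k2}
[\nu-E\kappa]'\le K(\ep/\rho)Y,\qquad[\nu]'\le3Y.
\end{equation}

Regularity of $\xi W$ and $Z$ gives $\mx{\chi_\ell}\le(K\rho)^{\ell-1}$ for $\ell\ge2$. Lemma \ref{lem:lossless}, applied to $g$, therefore gives $[\chi]'\le2[\nu]'$ and then $[\chi-\nu]'\le K(\rho+a)Y$. At length one,
\[
\chi_1=-\log Ee^{-\delta_1}=E\delta_1+O(\mx{\delta_1}^2),
\]
and the error is at most $KaY$. Together with (\ref{eq:k1}) and (\ref{eq:k2}), this proves (\ref{eq:key}).

By (\ref{eq:key}) and Lemma \ref{lem:D}, we have $\tilde\delta=\delta-W(E\delta+f)$ with $[f]\le Y$, provided that $a$, $\rho$ and $\ep/\rho$ are small. The operator $W:L^2(\xi W)\to L^2(\xi)$ is a contraction, and its adjoint is $E$. Hence
\begin{align*}
\|\tilde\delta_\ell\|^2&\le\|\delta_\ell\|^2-2\langle E\delta_\ell,E\delta_\ell+f_\ell\rangle+\|E\delta_\ell+f_\ell\|^2\\
&=\|\delta_\ell\|^2-\|E\delta_\ell\|^2+\|f_\ell\|^2 .
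\end{align*}
Multiply by $w_\ell^2$ and sum over $\ell$.\eop

\subsection{Step 2}
We first record a bound at each fixed length. For $N\ge1$, we have $u^N=z+c_{N-1}-C_\ell$ with $z=\log(\lambda^N/\lambda^\ast)$. Also
\[
\sum_x\lambda^\ast(x)\bigl(e^{z(x)}-1-z(x)\bigr)=D_N,\qquad 0\le C_\ell-c_{N-1}\le D_{N-1}.
\]
Since $\lambda^\ast_\ell\ge K^{-\ell}$ and $e^z-1-z\ge\min\{z^2,|z|\}/3$, (\ref{eq:block}) gives
\begin{equation}\label{eq:short}
\mx{u_\ell^N}+\mx{\delta_\ell^N}\le K^\ell\exp(-N/K^\ell).
\end{equation}

Let $a_0\le a/6$ be a small constant, to be fixed below. Choose $N_0\ge1$ so that (\ref{eq:short}) gives $\mx{\delta_1^{N_0}}\le a_0$. Applying Lemma \ref{lem:lossy}(b) and (c) to (\ref{eq:AB}) $N_0$ times shows that $\xi^{N_0}$ is $K^{N_0}\ep$-regular for small $\ep$. We can therefore take $\rho_{N_0}=L\ep$, with $L$ large and depending only on $\Phi$ and $a_0$, so that $[\delta^{N_0}]\le2a_0$ even in the maximum norms. For $N\ge N_0$, define
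\[
v_N=\sum_\ell\mx{\delta_\ell^N},\qquad\rho_{N+1}=\rho_Ne^{v_N},\qquad\Sigma_N=\sum_{N_0\le j<N}v_j.
\]
Let ${\cal E}_N$ be $[\delta^N]$ in $L^2(\xi^N)$ with parameter $\rho_N$. We claim that, for all $N\ge N_0$,
\begin{equation}\label{eq:boot}
\Sigma_N\le1,\qquad{\cal E}_N\le2a_0e^{\Sigma_N},\qquad\mx{\delta^N_\ell}\le6a_0M^\ell\rho_N^{\ell-1}.
\end{equation}

This holds at $N_0$. Suppose that it holds up to time $N$, so that $\rho_j\le3L\ep$ for $j\le N$. Take the geometric mean of (\ref{eq:short}) and the last bound in (\ref{eq:boot}), and sum over time. For $L\ep\le c$ we get
\[
\Sigma_{N+1}\le\sum_\ell\bigl(6a_0M^\ell(3L\ep)^{\ell-1}\bigr)^{1/2}\,2K^{3\ell/2}\le K'\sqrt{a_0}.
\]
The constant $K'$ does not depend on $a_0$, so we fix $a_0$ with $K'\sqrt{a_0}\le1$.

Lemma \ref{lem:step} gives $[\delta^{N+1}]\le{\cal E}_N\le6a_0$ in $L^2(\xi^N)$ with parameter $\rho_N$. By (N3), the last bound in (\ref{eq:boot}) holds at time $N+1$.

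It remains to change the norm. In (\ref{eq:step}), $e^g$ is an average of $e^u$, so $\mx{g_\ell}\le\mx{u^N_\ell}\le\ell v_N$. Hence $\lambda^{N+1}/\lambda^N\le e^{2\ell v_N}$, and the $L^2$ norm at length $\ell$ grows by a factor at most $e^{\ell v_N}$. The weight $w_\ell$ is multiplied by $e^{-(\ell-1)v_N}$. Thus ${\cal E}_{N+1}\le e^{v_N}{\cal E}_N$, and (\ref{eq:boot}) follows by induction.

\subsection{Step 3}
The constants $a_0$, $N_0$ and $L$ now depend only on $\Phi$. By (\ref{eq:short}) and (\ref{eq:boot}), there is a fixed $K\ge2$ such that
\[
\mx{\delta_k^N}\le\min\{(K\ep)^{k-1},\,K^k\exp(-N/K^k)\}\qquad(N\ge N_0).
\]
For $N\ge\max\{N_0,K^2\}$, split the sum $v_N$ at $k=\lfloor\log N/(2\log K)\rfloor$. This gives
\[
v_N\le2\sqrt Ne^{-\sqrt N}+2(K\ep)^k\le K_\ep N^{-c\log(1/\ep)}.
\]
Finally, $\mx{\log(\lambda^N/\lambda^\ast_\ell)}\le2\mx{u_\ell^N}\le2\ell v_N$. The boundedly many smaller $N$ are covered by enlarging $K_\ep$, because $\mx{u^0_\ell}\le K\ell$ and (\ref{eq:step}) at most doubles this norm. No constant depends on the bound imposed on the lengths. Theorem \ref{th:power} is proved.\eop

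\section{Evaluation for a three-state channel}
Let both alphabets be $\{0,1,0',1'\}$. The state is $s\in\{+1,-1,0\}$, initially $+1$. For a small $\tau>0$, the channel acts as follows.
\begin{itemize}
\item An unprimed input $x$ gives an unprimed output, flipped with probability $1/4$. Independently, the next state is $(-1)^xs$ with probability $\tau$, and 0 otherwise.
\item A primed input gives a primed output, flipped with probability $1/4-\tau s$. The next state is $+1$.
\end{itemize}
At $\tau=0$ this is the direct sum $\Phi$ of two binary symmetric channels. It is nondegenerate, and all its indices are of type I.

\begin{theorem}\label{th:lower}
For sufficiently small $\tau>0$, this channel is $K\tau$-close to $\Phi$. From the uniform initial distribution, for every $N\ge1$,
\[
\liminf_{\ell\to\infty}\frac{C_\ell-I(\lambda^N,W_\ell)}{\ell}\ge\frac{\tau^7}{256}\,N^{-\log_2(1/\tau)}.
\]
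\end{theorem}
\pf Given the input, the outputs are independent. Consider a primed letter that closes a run of $k$ unprimed letters with parity sign $p=\pm1$. It is flipped with probability $1/4-p\tau^{k+1}$. Now $\nabla h_\ell$ measures the change in the entropy of the last output when the first input is deleted, so $\mx{\nabla h_\ell}\le K\tau^{\ell-1}$. The first paragraph of Appendix A, with $d=1$, gives the bound on $W^\circ_\ell$.

The receiver sees the pattern of primes. Given the pattern, the channel is a product of channels $\Psi_k$, each with $k$ unprimed letters and one primed letter, followed by a memoryless final run. The iteration (\ref{eq:AB}) acts separately on each pattern and on each factor.

Let $C_0$ be the capacity of the binary symmetric channel with crossover probability $1/4$. Both the capacity of $\Psi_k$ and its information at the uniform input equal $(k+1)C_0+O(\tau)$, uniformly in $k$. By Theorem B, the mass of $\xi^N$ on $\Psi_k$ is $e^{(k+1)C_0+O(\tau)}$. A final run of length $j$ has mass $e^{jC_0}$. Changing the pattern at one site therefore changes its probability by a factor $e^{O(\tau)}$. So, for small $\tau$, any prescribed pattern on $k+2$ sites has probability at least $4^{-k-2}$.

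Let $\Delta_k$ be the error on $\Psi_k$ at time $N$. Keep the law of the pattern, and replace the input on each factor $\Psi_k$ by the optimal one. This shows that
\begin{equation}\label{eq:runs}
C_\ell-I(\lambda^N,W_\ell)\ge(\ell-k-1)4^{-k-2}\Delta_k .
\end{equation}

By symmetry, the iterate on $\Psi_k$, $k\ge1$, is proportional to $e^{pt_N}$. Let $H$ be the binary entropy, and put
\[
\beta=2^{-k},\qquad r=\tfrac12\{H(1/4+\tau^{k+1})-H(1/4-\tau^{k+1})\}\in[\tau^{k+1},2\tau^{k+1}].
\]
The input and output parities have correlation $\beta$. If the input parity has mean $\mu$, then the divergence of a row from the output is a constant plus $p(r-\beta\,{\rm artanh}(\beta\mu))$. Therefore
\[
\frac{dI}{d\mu}=r-\beta\,{\rm artanh}(\beta\mu),\qquad
t_{N+1}=t_N+r-\beta\,{\rm artanh}(\beta\tanh t_N),\qquad t_0=0.
\]
The last map is increasing, so $0\le\tanh t_N\le t_N\le Nr$. Also $dI/d\mu\ge r/2$ for $0\le\mu\le r/(4\beta^2)$, and this upper limit is less than 1.

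Let $k$ be the least integer with $4^k\ge8N$. Then $\tanh t_N\le r/(8\beta^2)$, and hence
\[
\Delta_k\ge\frac{r^2}{16\beta^2}\ge\frac{4^k\tau^{2k+2}}{16}.
\]
By (\ref{eq:runs}), the lower limit is at least $\tau^{2k+2}/256$. Since $4^k<32N$, we have $\tau^{2k}\ge\tau^5N^{-\log_2(1/\tau)}$.\eop

\section{Conclusion}
For weak memory near a nondegenerate memoryless channel, the Arimoto-Blahut algorithm on type-I words has error per letter $O(N^{-c\log(1/\ep)})$, uniformly in the block length. The order of this exponent cannot be improved in general. On the same class, differences of block capacities converge exponentially, so the algorithm computes the Shannon capacity in polynomially many operations. The type-II indices of \cite{nak} play a second role here. For full row rank, they are exactly the obstruction to the bound $(K\ep)^\ell$ in the block length.

We have not estimated $\ep_0$ numerically, and our results do not cover strong memory. It also remains open whether Theorem \ref{th:power} holds when type-III letters are kept in the initial distribution.

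\appendix
\section{Proof of Lemma \ref{lem:examples}}
Constants in this appendix may also depend on $\Gamma_0$ and $d$. In case (a), take the last $d$ inputs as the state. The channel at $\tau=0$ then has the two properties required of $\Gamma_0$ in (b). Put $\Pi={\rm Id}-\bm1\pi$. Cutting a bond inserts $\bm1\pi$, so
\[
W^\circ_\ell(x,y)=\pi\Gamma(x_1,y_1)\,\Pi\Gamma(x_2,y_2)\cdots\Pi\Gamma(x_\ell,y_\ell)\bm1.
\]
We have $\Pi\Gamma_0\bm1=0$, and hence $\Pi\Gamma_0\Pi=\Pi\Gamma_0$. A product of $d$ factors $\Pi\Gamma_0$ is therefore $\Pi$ times a matrix with equal rows, which is zero. It follows that $\Pi\Gamma\bm1$ and every product of $d$ factors $\Pi\Gamma$ are $O(\tau)$. Thus $\mx{W_\ell^\circ}\le K^\ell\tau^{\lceil(\ell-1)/d\rceil}\le(K'\tau^{1/d})^{\ell-1}$.

In case (a), $\nabla h_\ell=0$ for $\ell>d+1$, and the remaining clusters with $\ell\ge2$ are $O(\tau\log(1/\tau))$. In case (b), apply Lemma \ref{lem:ratio} to each entry of $W(t)/W_1^{\otimes\ell}$. It shows that $\sum_yW(t)\log W(t)$, with entrywise operations, is holomorphic and bounded by $K^\ell$ for $|t_b|\le c\tau^{-1/d}$. Its value at $t_S$ is $h^{[S]}$, so (\ref{eq:cauchy}) gives the bound on $\nabla h_\ell$.

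For small $\tau$, every input word of length $d$ leads with positive probability to a common state from all initial states. The channel is therefore indecomposable, and its Shannon capacity is $\lim C_\ell/\ell$ \cite[Sections 4.6 and 5.9]{gal}.\eop

\section{Proof of Lemma \ref{lem:norms}}
For a $c$-regular family, the additive clusters of its logarithm that cross a given bond have total size at most 1. Thus $Z_\ell$ and $Z_k\otimes Z_{\ell-k}$ agree within a factor $e$, which gives (N2) for $L^2(Z)$. Changing one letter changes $\log Z_\ell$ by at most $K$. Hence every word on $J$ has conditional probability at least $K^{-|J|}$ given the other letters. This gives (N3). It also shows that a matrix $A$ acting only on the sites in $J$ has norm at most $K^{|J|}\mx A$ on $L^2(Z)$. Property (N1) is immediate. The same argument applies to $L^2(\xi)$.

The type-I rows of $W_1$ have a right inverse $G$ with $\mx G\le K$. For $|J|\ge2$, put $A_J=G^{\otimes J}W_J^\circ$, acting on the output sites in $J$. Then $\|A_J\|\le(K\ep)^{|J|-1}$, both on $L^2(Z)$ and in the maximum norm. With $A(t)$ as in Lemma \ref{lem:ratio}, we have $W(t)=W_1^{\otimes\ell}A(t)$. Define
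\[
R(t)=A(t_\emptyset)^{-1}A(t),\qquad W^+(t)=A(t)^{-1}G^{\otimes\ell}.
\]
By Lemma \ref{lem:ratio}, changing one coordinate, by way of zero, costs a factor at most $2\cdot\frac32=3$. This proves the bounds in (b) and (c). The norm on measures in (b) is a multiple of the dual norm of $L^2(Z)$, so the same bounds hold for it. The factorization in (c) holds because $A(t_S)$ is a tensor product over the blocks of $S$.

It remains to treat $\|\cdot\|_{\rm out}$. Take $Z=\xi W$, which is regular by Lemma \ref{lem:lossy}(b). Then $\|f\|_{\rm out}$ is the norm of the measure $(\xi f)W$. Property (N3) follows from $\xi f=(\xi f)WW^+$.

For (N1), let $a$ depend on the letters in $J$, and let $S$ be the set of bonds touching $J$. On $J$, the matrix $W^S$ acts as $W_1^{\otimes J}$. Therefore
\[
{\rm diag}(a)W=WR(t_S)A'R(t_S)^{-1},\qquad A'=G^{\otimes J}{\rm diag}(a)W_1^{\otimes J}.
\]
Since $|S|\le|J|+1$, the matrix to the right of $W$ has norm at most $K^{|J|}\mx a$.

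For (N2), write $\xi_\ell=e^U(\xi_k\otimes\xi_{\ell-k})$. By (N1) and regularity, multiplication by $e^{\pm U}$ has norm at most $e$. Next, replacing $W_\ell$ by $W_k\otimes W_{\ell-k}$ changes the norm by a factor at most 3, by (b). Finally, replacing $Z_\ell$ by $Z_k\otimes Z_{\ell-k}$ changes it by a factor at most $e$. After these three changes the norm of $f\otimes g$ is exactly $\|f\|_{\rm out}\|g\|_{\rm out}$.\eop

\section{Proof of Theorem \ref{th:cost}}
Let $\lambda$ be an iterate, $\Delta=C_\ell-I(\lambda,W_\ell)$, and let $p$ be the mass of $\lambda$ outside the type-I words. By (\ref{eq:gap}) and Pinsker's inequality, $\Delta\ge cp+\frac12\|\lambda W-Q_\ell\|_1^2$. Lemma \ref{lem:norms}(c) gives $\|\lambda-\lambda^\ast\|_1\le K^\ell(p+\|\lambda W-Q_\ell\|_1)$. Hence
\[
\Delta\ge K^{-\ell}\bigl(p+\|\lambda-\lambda^\ast\|_1^2\bigr).
\]
Recall that $\lambda^\ast\ge K^{-\ell}$ on its support. Suppose first that $|\lambda/\lambda^\ast-1|\le1/2$ there. Then $-\log(1+z)\le-z+z^2$ gives
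\[
D(\lambda^\ast\|\lambda)\le p+\sum_{x\ \text{type-I}}\frac{(\lambda(x)-\lambda^\ast(x))^2}{\lambda^\ast(x)}\le K^\ell\Delta.
\]
Otherwise $\Delta\ge K^{-\ell}$, and the same conclusion follows from $D_N\le D_0\le\ell\log m$. Applying this to $\lambda^{N+1}$ and using Theorem B, we get $D_{N+1}\le K^\ell(D_N-D_{N+1})$. This proves (\ref{eq:block}).

Choose the least $\ell\ge2$ with $(K\ep)^\ell\le\gamma/3$. By (\ref{eq:block}), $O(K^\ell\log(\ell/\gamma))$ iterations compute each of $C_\ell$ and $C_{\ell-1}$ within $\gamma/3$. By Theorem \ref{th:static}(b), the difference of the two results is within $\gamma$ of $C$. One iteration takes $O((mn)^\ell)$ operations, and $\ell\le2+2\log(3/\gamma)/\log(1/\ep)$. The stated bound follows.\eop

\begin{thebibliography}{99}
\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory, vol. 18, 1972.
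\bibitem{bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' IEEE Trans. Inf. Theory, vol. 18, 1972.
\bibitem{bry} D. Brydges and T. Spencer, ``Self-avoiding walk in 5 or more dimensions,'' Comm. Math. Phys., vol. 97, 1985.
\bibitem{cs} J. Chen and P. H. Siegel, ``Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels,'' IEEE Trans. Inf. Theory, vol. 54, 2008.
\bibitem{dob} R. L. Dobrushin, ``Estimates of semi-invariants for the Ising model at low temperatures,'' Amer. Math. Soc. Transl. Ser. 2, vol. 177, 1996.
\bibitem{elk} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' arXiv:1601.06101.
\bibitem{gal} R. G. Gallager, {\it Information Theory and Reliable Communication}, Wiley, 1968.
\bibitem{gray} R. M. Gray, ``Information rates of autoregressive processes,'' IEEE Trans. Inf. Theory, vol. 16, 1970.
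\bibitem{han} G. Han, ``A randomized algorithm for the capacity of finite-state channels,'' IEEE Trans. Inf. Theory, vol. 61, 2015.
\bibitem{hm} G. Han and B. Marcus, ``Analyticity of entropy rate of hidden Markov chains,'' IEEE Trans. Inf. Theory, vol. 52, 2006.
\bibitem{hul} B. Huleihel, O. Sabag, H. H. Permuter, N. Kashyap and S. Shamai, ``Computable upper bounds on the capacity of finite-state channels,'' arXiv:1911.02113.
\bibitem{mat} G. Matz and P. Duhamel, ``Information geometric formulation and interpretation of accelerated Blahut-Arimoto-type algorithms,'' Proc. IEEE Information Theory Workshop, 2004.
\bibitem{mur} S. Muroga, ``On the capacity of a discrete channel, I,'' J. Phys. Soc. Japan, vol. 8, 1953.
\bibitem{nak} K. Nakagawa, Y. Takei, S. Hara and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second order recurrence formula,'' arXiv:2009.08780; IEEE Trans. Inf. Theory, vol. 67, 2021.
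\bibitem{nak2} K. Nakagawa, Y. Takei and S. Hara, ``On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm,'' arXiv:2209.04961.
\bibitem{nir} L. Nirenberg, ``An abstract form of the nonlinear Cauchy-Kowalewski theorem,'' J. Differential Geom., vol. 6, 1972.
\bibitem{paw} H. H. Permuter, H. Asnani and T. Weissman, ``Capacity of a POST channel with and without feedback,'' IEEE Trans. Inf. Theory, vol. 60, 2014.
\bibitem{pfi} H. D. Pfister, ``The capacity of finite-state channels in the high-noise regime,'' arXiv:1001.1214.
\bibitem{von} P. O. Vontobel, A. Kav\v{c}i\'c, D. M. Arnold and H.-A. Loeliger, ``A generalization of the Blahut-Arimoto algorithm to finite-state channels,'' IEEE Trans. Inf. Theory, vol. 54, 2008.
\bibitem{wu} C. Wu, G. Han, V. Anantharam and B. Marcus, ``A deterministic algorithm for the capacity of finite-state channels,'' arXiv:1901.02678.
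\bibitem{yu} Y. Yu, ``Squeezing the Arimoto-Blahut algorithm for faster convergence,'' IEEE Trans. Inf. Theory, vol. 56, 2010.
\end{thebibliography}
\end{document}
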